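# Wasserstein GAN with Quadratic Transport Cost: A Sharp Stability Threshold and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

WGAN-QC trains its discriminator by regression on Kantorovich potentials, with an Optimal Transport Regularizer (OTR) of weight λ. Liu, Gu and Samaras stated that, for some λ, it converges locally when the data distribution is realizable and the gradients are exact. We show that their assumptions do not suffice, and we prove two quantitative theorems in place of theirs. The first gives local linear convergence for smooth nonlinear networks, and allows minibatches and unrealizable data. With a rich enough discriminator, it covers every λ below the ratio of the generator's Wasserstein information to its Fisher information. An example shows that this threshold is sharp. The second theorem is global. For generators whose densities are affine in the parameters, minibatch WGAN-QC converges linearly from every initialization, for every data distribution on a cube. Its final error is at most a constant times the sum of the best error of the model and a sampling error.

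## 1. Introduction

Generative Adversarial Networks [8] and their Wasserstein variants [2] are trained with a few discriminator updates per generator update. Whether such training converges depends on the loss. WGAN-QC, due to Liu, Gu and Samaras [13], solves an optimal transport problem on each batch. It fits the values of the discriminator to the dual solution, and the length of its gradient to the transport distance. Theorem 2 of [13] asserts local convergence for some regularization weight λ. It assumes realizable data and population gradients, and gives neither a rate nor a range of λ.

Local convergence of a GAN is usually deduced from the Jacobian of its gradient field [15, 14], and [13] follows this route. However, OTR contains a product of two norms that both vanish at equilibrium, so this Jacobian need not exist. Moreover, OTR cannot tell a gradient that points toward the data from one that points away.

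Later results do not close this gap. Huang and Malik [9] prove exponential convergence for the gradient flow of $W_2^2$, with exact potentials and no parametric generator. Sanjabi et al. [17] obtain stationary points of a regularized transport loss, given an accurate inner solver. Global guarantees are known for particular zero-sum games [11, 3, 16], but WGAN-QC is not zero-sum. Korotin et al. [10] observe that its minibatch potentials are biased, and that accurate potential values need not give accurate gradients. A convergence proof has to control both effects.

Our contributions are the following.

- We prove local linear convergence of WGAN-QC under an explicit condition on λ, with an error bound for minibatches and unrealizable data (Theorem 1).
- We identify a threshold $\lambda_*$ that depends only on the generator (Corollary 1), and show that it cannot be raised in general (Proposition 1).
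- We prove global linear convergence of minibatch WGAN-QC for generators with affine densities, without realizability (Theorem 2).
- We give a model that satisfies the assumptions of [13] and fails at small learning rates for every λ (Proposition 3). The Dirac example of [13] is also unstable for every λ, and a directional form of OTR repairs it (Proposition 2).

All proofs are in the supplementary material after the references.

## 2. Optimal Transport

We first recall the facts about optimal transport that we need. Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $c(x,y)=\frac K2|x-y|^2$ with $K>0$.

**Problem 1.** *Given a synthetic distribution ν and a real distribution μ on Ω, solve*
$$\max\Big\{\int H_r\,d\mu-\int H_s\,d\nu\ :\ H_r(y)-H_s(x)\le c(x,y)\Big\}.\tag{1}$$

The following facts are standard [18, Ch. 1]. The value of (1) is $\frac K2W_2^2(\nu,\mu)$. Every optimal pair agrees almost everywhere with a *conjugate* pair:
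$$H_s(x)=\max_{y\in\Omega}\{H_r(y)-c(x,y)\},\qquad H_r(y)=\min_{x\in\Omega}\{H_s(x)+c(x,y)\}.\tag{2}$$
In particular, $H_r\le H_s$. Under any optimal coupling, $H_r(y)-H_s(x)=c(x,y)$ almost surely. If ν has a density, then also $\nabla H_s(x)=K(y-x)$ almost surely. As in [13], we center the potentials so that
$$\int H_r\,d\mu=-\int H_s\,d\nu=\tfrac K4W_2^2(\nu,\mu).\tag{3}$$

Let $\|P-P'\|_{\rm cvx}$ be the supremum of $|\int f\,d(P-P')|$ over convex 1-Lipschitz functions on Ω. The empirical measure $\hat P_n$ of $n$ independent samples from any $P$ on Ω satisfies
$$\mathbb E\|\hat P_n-P\|_{\rm cvx}\le C_\Omega r_n,\qquad r_n=\begin{cases}n^{-1/2}&d<4,\\ n^{-1/2}\log(n+1)&d=4,\\ n^{-2/d}&d>4.\end{cases}\tag{4}$$
This is the bound behind Theorem 2 of Chizat et al. [6, Appendix C].

## 3. WGAN with Quadratic Transport Cost

### 3.1. The Discriminator Loss

Let $\mathbb P_z$ be uniform on $Z=[0,1]^k$, and let $\mathbb P_r$ be the data distribution. The generator $G_\theta(z)$ and the discriminator $D_w(x)$ are smooth in all variables. We write $\mathbb P_\theta$ for the law of $G_\theta(z)$, and ∇ for $\nabla_x$. The set Ω contains the data and the generator outputs.

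A *batch* is a pair of distributions, ζ on $Z$ and μ on Ω. The population batch is $(\mathbb P_z,\mathbb P_r)$. A minibatch consists of the empirical measures of $n$ fresh independent samples from each.

Let $\hat z\sim\zeta$, and let ν be the law of $x=G_\theta(\hat z)$. Couple $x$ optimally with $y\sim\mu$. The discriminator loss of [13] is
$$\mathcal L_D(w)=\tfrac12\big(\mathbb ED_w(y)-\mathbb EH_r(y)\big)^2+\tfrac12\mathbb E\big(D_w(x)-H_s(x)\big)^2+\tfrac\lambda2\mathbb E\big(|\nabla D_w(x)|-K|y-x|\big)^2.\tag{5}$$
The last term is OTR. Ties in the matching rule of [13] are thus broken by an optimal coupling. We allow any optimal coupling, any optimal potentials, and any subgradient of $|\cdot|$ at zero.

### 3.2. Directional Regularization

OTR was derived in [13] by taking norms in the identity $\nabla H_s(x)=K(y-x)$. We also consider the *directional regularizer*, which penalizes the identity itself:
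$$\tfrac\lambda2\,\mathbb E\,|\nabla D_w(x)-K(y-x)|^2.\tag{6}$$
Unless we name (6), our statements concern the original loss (5).

### 3.3. Training

Like the convergence analysis of [13], ours concerns plain gradient steps.

> **Algorithm 1.** One iteration of WGAN-QC
> 1. Take a batch $(\zeta,\mu)$, solve Problem 1, and center the potentials by (3).
> 2. Repeat $k_D\ge1$ times: $w\leftarrow w-\alpha\nabla_w\mathcal L_D(w)$.
> 3. Set $\theta\leftarrow\theta+\beta\,\nabla_\theta\mathbb ED_w(G_\theta(\hat z))$.

We put $\tau=k_D\alpha$ and $\eta=K\beta$. Our theorems require τ and $\eta/\tau$ to be small. With equal learning rates, as in [13], this means $k_D\ge CK$ and α small. A single discriminator step suffices if $\beta/\alpha$ or $K$ is small.

## 4. Convergence Analysis

### 4.1. Local Convergence

Fix $(\theta^*,w^*)$, and write $G_*=G_{\theta^*}$, $\mathbb P_*=\mathbb P_{\theta^*}$ and $J=\partial_zG_*$. We do not require $\mathbb P_*=\mathbb P_r$. Unmarked norms $\|\cdot\|$ and inner products are those of $L^2$. We regard a smooth $f$ on $\mathbb R^d$, and its gradient $\nabla f$, as functions on $Z$ by evaluating them at $G_*(z)$. The pair $(f,\nabla f)$ then lies in
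$$\Gamma=\{(\phi,\xi)\in H^1(Z)\times L^2(Z;\mathbb R^d):\nabla_z\phi=J^\top\xi\}.$$

The second components of Γ form a closed subspace $\mathcal T$ of $L^2$. For a parameter direction $h$, let $\xi_h$ be the projection of $v_h=\partial_\theta G_*\,h$ onto $\mathcal T$. Let $\phi_h$ be the mean-zero function with $(\phi_h,\xi_h)\in\Gamma$. In the terminology of Li and Zhao [12], $\phi_h$ is the Wasserstein score and $\|\xi_h\|^2$ is the Wasserstein information. Finally, put $f_u=u\cdot\nabla_wD_{w^*}$.

Following Mescheder et al. [14], we allow manifolds of equivalent parameters.

**Assumption 1.** *$G_*$ is an embedding of $Z$. There is a $C^1$ manifold $\mathcal M_G\ni\theta^*$ on which $\mathbb P_\theta=\mathbb P_*$. For every nonzero $h$ in its normal space $N_G$ at $\theta^*$, we have $\xi_h\ne0$.*

**Assumption 2.** *There is a $C^1$ manifold $\mathcal M_D\ni w^*$ on which $D_w$ and $\nabla D_w$ vanish on $\operatorname{supp}\mathbb P_*$. Also $\nabla^2D_{w^*}=0$ on this support, which is automatic if $k=d$. For every nonzero $u$ in the normal space $N_D$ at $w^*$, we have $(f_u,\nabla f_u)\neq0$ in Γ.*

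Near $(\theta^*,w^*)$ we use the coordinates
$$\theta=\bar\theta+h,\qquad w=\bar w-Ku,\qquad (\bar\theta,\bar w)\in\mathcal M_G\times\mathcal M_D,\quad (h,u)\in N_G\times N_D.$$
A single number measures both sampling error and lack of realizability:
$$\delta=W_\infty(\zeta,\mathbb P_z)+W_2(\mu,\mathbb P_*).$$
We realize $z\sim\mathbb P_z$ on the same probability space as $(\hat z,x,y)$, with $|z-\hat z|\le\delta$.

The first lemma linearizes the regression targets. Linearization of transport maps is well known [1, 12, 7]. We need a version that also covers potentials, singular distributions and discrete batches.

**Lemma 1.** *Suppose Assumption 1 holds. For θ near $\theta^*$ and small δ,*
$$\|x-y\|+\mathbb E|H_s(x)|/K\le C(|h|+\delta).$$
*Along any sequence with $\theta\to\theta^*$, $r\downarrow0$, $h/r\to h_0$ and $\delta/r\to0$,*
$$\Big\|\frac{x-y}r-\xi_{h_0}(z)\Big\|\to0,\qquad\mathbb E\Big|\frac{H_s(x)}{Kr}+\phi_{h_0}(z)\Big|\to0.$$

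We give pairs in $L^2\times L^2$ the Hilbert norm
$$\|(f,p)\|_\lambda^2=\|f\|^2+(\mathbb Ef)^2+\lambda\|p\|^2.$$
Define $A$ on $N_D$, $B$ on $N_G$, and $Q:N_D\to N_G$ by
$$Au=(f_u,\nabla f_u),\qquad Bh=(\phi_h,\xi_h),\qquad h\cdot Qu=\langle\nabla f_u,\xi_h\rangle.$$
Let Π be the orthogonal projection onto the range of $A$. We will show that, to first order, Algorithm 1 is the following map $(h,u_0)\mapsto(h^+,u_{k_D})$:
$$u_{j+1}=u_j-\alpha g_j,\qquad g_j=A^*\big(Au_j-(\phi_h,m_j)\big),\qquad h^+=h-\eta Qu_{k_D}.\tag{7}$$
For OTR, $m_j=|\xi_h|\sigma_j$, where $\sigma_j$ is any field with $|\sigma_j|\le1$ and $\sigma_j\cdot\nabla f_{u_j}=|\nabla f_{u_j}|$. Thus (7) is homogeneous, but nonlinear and set-valued. For the directional regularizer, $m_j=\xi_h$.

Three numbers control this system. Let $a,b\ge0$ satisfy
$$|\langle\nabla f_u,\xi_h\rangle|\le\big(a\|f_u\|+b\|\nabla f_u\|\big)\|\xi_h\|\quad\text{for all }u\in N_D,\ h\in N_G.\tag{8}$$
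Let ε be the least number such that the second component of $Bh-\Pi Bh$ has $L^2$ norm at most $\varepsilon\|\xi_h\|$ for all $h\in N_G$. It measures the capacity of the discriminator on the finite-dimensional space of Wasserstein scores. This resembles compatible approximation in actor-critic methods [20]. Set
$$\chi=a\sqrt\lambda+2b+\varepsilon\ \text{ for OTR},\qquad\chi=\varepsilon\ \text{ for (6)}.\tag{9}$$

The discriminator loss is nonconvex, and training may reach a wrong critical point. If $\chi<1$, every critical point still moves the generator toward equilibrium.

**Lemma 2.** *Let $\|m\|\le\|\xi_h\|$ for OTR, or $m=\xi_h$ for (6). If $Au^\circ=\Pi(\phi_h,m)$, then*
$$h\cdot Qu^\circ\ge(1-\chi)\|\xi_h\|^2.$$

Let ℓ and $L$ be the smallest and largest eigenvalues of $A^*A$. Put
$$R=\|B\|\max(1,1/\lambda),\qquad\kappa=(1-\chi)\min_{h\in N_G,\,|h|=1}\|\xi_h\|^2.$$
Our condition on the learning rates is
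$$\tau\le\frac1L,\qquad\frac\eta\tau\le\frac{\ell\kappa^2}{288R^6}.\tag{10}$$

**Lemma 3.** *Suppose $\chi<1$ and (10) holds. There is a continuous function $V(h,u)$, positive away from zero and positively homogeneous of degree two, such that every step of (7) satisfies $V^+\le(1-\frac34\eta\kappa)V$.*

We now return to Algorithm 1. Let $d_t$ be the distance from $(\theta_t,w_t)$ to $\mathcal M_G\times\mathcal M_D$, and let $\delta_t$ be the value of δ for batch $t$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $\lambda>0$, $\chi<1$, and (10) holds. Put $\rho=1-\eta\kappa/4$. There are a neighborhood $U$ of $(\theta^*,w^*)$ and constants $C,\bar\delta>0$ such that, for any batches with $\delta_t\le\bar\delta$,*
$$d_t\le C\Big(\rho^td_0+\sum_{j<t}\rho^{t-1-j}\delta_j\Big)\tag{11}$$
*as long as the iterates stay in $U$. For initial points close enough to $(\theta^*,w^*)$:*

*(a) If $\sum_t\delta_t$ is small enough, the iterates stay in $U$ and converge to a point of $\mathcal M_G\times\mathcal M_D$. With population batches and $\mathbb P_r=\mathbb P_*$, they converge at rate $O(\rho^t)$.*

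*(b) If $\mathcal M_G$ and $\mathcal M_D$ are points, the iterates stay in $U$ whenever $\sup_t\delta_t$ is small enough.*

The neighborhood and the constants may depend on the hyperparameters. If $\mathbb P_r=\mathbb P_*$ and $k\ge3$, a minibatch has $\delta=O((\log n/n)^{1/k})$ with high probability [19]. The exponent therefore depends on the latent dimension rather than the ambient one.

We say that the generator has *finite Fisher information* if, for each $h$, some $\mathcal S_h\in L^2$ satisfies $\langle\nabla f,v_h\rangle=\langle f,\mathcal S_h\rangle$ for all smooth $f$. For regular densities, $\mathcal S_h$ is the usual score. In this case we define
$$\lambda_*=\min_{0\ne h\in N_G}\frac{\|\xi_h\|^2}{\|\mathcal S_h\|^2}.\tag{12}$$

A *rich sequence* consists of discriminators that are linear in $w$, with increasing feature spaces whose pairs $(f,\nabla f)$ have dense union in Γ. Polynomials of increasing degree are an example.

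**Corollary 1.** *Suppose Assumption 1 holds. In each case below, Assumption 2 and $\chi<1$ hold for all sufficiently large discriminators of any rich sequence.*

*(i) The Fisher information is finite and $0<\lambda<\lambda_*$.*

*(ii) $k=d$ and $0<\lambda<\lambda_1$, where $\lambda_1>0$ depends only on the generator.*

*(iii) The regularizer is (6), and $\lambda>0$ is arbitrary.*

*Moreover, with (6), any discriminator satisfying Assumption 2 with $Q^\top$ injective has $\chi<1$ for all large λ.*

### 4.2. Global Convergence

We next remove the condition on the initial point, for a class of generators.

**Assumption 3.** *$\Omega=Z=[0,1]^d$, and θ ranges over a compact convex set Θ. The law $\mathbb P_\theta$ has density $p_\theta=q_0+\sum_{i\ge1}\theta_iq_i$, which is positive on Ω. All $q_i$ are smooth. Those with $i\ge1$ are linearly independent and have integral zero. The generator is the Knothe–Rosenblatt map from $\mathbb P_z$ to $\mathbb P_\theta$, and each generator step is followed by projection onto Θ.*

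This generator is the autoregressive sampler that inverts the conditional distribution functions of $p_\theta$. It is a diffeomorphism of the cube, jointly smooth in $(\theta,z)$. The assumption covers all mixtures of finitely many fixed smooth positive densities. Such families can approximate any distribution on the cube.

**Assumption 4.** *$D_w=w\cdot\Phi$, with linearly independent smooth features. Their span $F$ contains the constants, and*
$$\operatorname{dist}_{L^2(\Omega)}(f,F)\le\varepsilon_0\|\nabla f\|_{L^2(\Omega)}\quad\text{for all }f\in H^1(\Omega),$$
*where $\varepsilon_0>0$ is a sufficiently small constant that depends only on the generator.*

For example, the products $\prod_i\cos(\pi j_ix_i)$ with $j\in\mathbb N_0^d$ and $|j|\le1/(\pi\varepsilon_0)$ satisfy this assumption.

Fix any $\theta^*\in\Theta$ and take $K=1$. Let $w^\circ(\theta)$ minimize the first two terms of (5) for $(\nu,\mu)=(\mathbb P_\theta,\mathbb P_*)$. The first term pulls $D_{w^\circ}$ away from the Kantorovich potential, however rich the discriminator is. The next lemma holds because this bias has a favorable sign.

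**Lemma 4.** *Under Assumptions 3 and 4, $w^\circ$ is Lipschitz on Θ, uniformly in $\theta^*$, and $w^\circ(\theta^*)=0$. For every $\theta\in\Theta$,*
$$\int D_{w^\circ(\theta)}\,d(\mathbb P_*-\mathbb P_\theta)\ge\tfrac14W_2^2(\mathbb P_\theta,\mathbb P_*).\tag{13}$$

**Theorem 2.** *Under Assumptions 3 and 4, there are $c_0,C>0$, depending only on the generator family and on Φ, with the following property. Let $0\le\lambda\le c_0$, $\tau\le c_0$ and $\eta\le c_0\tau$. For every data distribution $\mathbb P_r$ on Ω, every batch size $n$, every initial point $(\theta_0,w_0)$ and every $t$,*
$$\mathbb E\,W_2^2(\mathbb P_{\theta_t},\mathbb P_r)\le C\Big[\Big(1+\frac{|w_0|^2}{K^2}\Big)e^{-c_0\eta t}+r_n+\min_{\theta\in\Theta}W_2^2(\mathbb P_\theta,\mathbb P_r)\Big].\tag{14}$$
*For population batches, (14) holds with $r_n=0$.*

In particular, with realizable data and population gradients, the generator converges linearly to the data distribution from every initialization.

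## 5. Examples

Three examples show why the terms of (9) are needed. All use population batches and realizable data. In each, $K$, β and $k_D$ are arbitrary.

**The regularization weight.** Rescale $z$ to be uniform on $[0,\pi]$, and let $\mathbb P_r$ be its law. For any $N\ge1$, take
$$G_\theta(z)=z+\theta\sin z,\qquad D_w(x)=-\sum_{j=0}^Nw_j\cos jx.$$
At the origin, $\xi_1=\sin z$ and $\phi_1=\mathcal S_1=-\cos z$. Hence $\lambda_*=1$ and $\varepsilon=0$. We can take $a=1$ and $b=0$, so Theorem 1 applies for every $0<\lambda<1$.

**Proposition 1.** *For every $N\ge1$, $\lambda>1$ and $\alpha<1/L$, this equilibrium is unstable.*

Thus $\lambda_*$ cannot be replaced by any larger multiple of itself, even for arbitrarily rich discriminators.

**A Dirac distribution.** In the Dirac experiment of [13], the data are concentrated at zero, $D_w(x)=wx$, and the generator outputs $x=-\theta$.

**Proposition 2.** *Let $\lambda>0$ and $\alpha<1/(5\lambda)$. If $x_0>0$ and $w_0>0$, then $\sup_tx_t\ge2\sqrt\lambda$.*

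So this equilibrium is unstable for every λ. The run reported in [13] starts with $x_0$ and $w_0$ of opposite signs, outside this region. The model $G_\theta(z)=(z,-\theta)$, $D_w(x)=wx_2$ in the plane has the same dynamics. It satisfies Assumptions 1 and 2 with $\varepsilon=0$, so Theorem 1 applies to it for every $\lambda>0$ once OTR is replaced by (6).

**A discriminator of low capacity.** With $z$ and $\mathbb P_r$ again uniform on $[0,\pi]$, take
$$G_\theta(z)=z+\epsilon_1\tanh(\theta)\,(\sin z+\sin2z),\qquad D_w(x)=w(\cos x-\cos2x).$$
The data are realizable, and $w\mapsto\mathbb E_{\mathbb P_r}[D_w^2+|\nabla D_w|^2]$ has a positive second derivative. These are the two assumptions of [13, Theorem 2].

**Proposition 3.** *There is $\epsilon_1>0$ with the following property. For every $\lambda\ge0$, every $\alpha<1/(4+9\lambda)$ and all $\theta_0,w_0>0$, we have $\theta_t\to\infty$, and $\mathbb P_{\theta_t}$ converges to a distribution different from $\mathbb P_r$.*

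## 6. Conclusions and Future Work

We proved local linear convergence of WGAN-QC up to a sharp threshold on the regularization weight, and global linear convergence for generators with affine densities. Both results allow finitely many discriminator updates, minibatches and unrealizable data. The examples show that OTR can itself cause instability.

The threshold $\lambda_*$ is sharp as a general bound, although particular models may tolerate more. The global theorem does not cover general neural generators, and its constants depend on the model. These questions remain open, as does the analysis of Adam.

## Supplementary Material

The constant $C$ may change from line to line.

### A. Proof of Lemma 1

**Two density facts.** First, the pairs $(f,\nabla f)$ with $f$ smooth are dense in Γ. Indeed, $(\phi,\xi)\in\Gamma$ means that $\xi=J(J^\top J)^{-1}\nabla_z\phi+\xi^\perp$, with $\xi^\perp$ normal to the embedded cube. Approximate φ in $H^1$ by smooth functions, and $\xi^\perp$ in $L^2$ by smooth normal fields. Smooth data are realized on a tubular neighborhood by
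$$f(G_*(z)+e)=\phi(z)+\xi^\perp(z)\cdot e,\qquad e\perp\operatorname{range}J(z).$$

Second, all normal fields belong to $\mathcal T$. Hence $v_{h_0}-\xi_{h_0}=J\varpi$ for some field ϖ on $Z$. Orthogonality to $J(J^\top J)^{-1}\nabla_z\phi\in\mathcal T$ gives $\varpi\perp\nabla_zH^1(Z)$. On a bounded Lipschitz domain, the orthogonal complement of $\nabla H^1$ is the $L^2$ closure of the smooth, compactly supported, divergence-free fields [21, Ch. I, Theorem 1.4]. So ϖ is a limit of such fields.

**Displacements.** Since $\mathbb P_{\bar\theta}=\mathbb P_*$, we have
$$\|x-y\|=W_2(\nu,\mu)\le W_2(\mathbb P_\theta,\mathbb P_{\bar\theta})+C\delta\le C(|h|+\delta).$$

Now take a sequence as in the lemma. Let $\varpi'$ be smooth, compactly supported and divergence-free. Its flow $F_r$ preserves $\mathbb P_z$, so $G_{\bar\theta}(F_rz)$ has law $\mathbb P_*$. Uniformly in $z$,
$$G_\theta(z)-G_{\bar\theta}(F_rz)=r(v_{h_0}-J\varpi')+o(r).$$
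Using this coupling and then letting $\varpi'\to\varpi$ gives
$$\limsup\|x-y\|/r\le\|\xi_{h_0}\|.\tag{15}$$

For smooth $f$, we can expand $\mathbb Ef(x)-\mathbb Ef(y)$ in two ways:
$$\mathbb E[\nabla f(x)\cdot(x-y)]+O(r^2)=\mathbb E[f(G_\theta(z))-f(G_{\bar\theta}(z))]+O(\delta)=r\langle\nabla f,\xi_{h_0}\rangle+o(r).$$
Also $x-G_*(z)\to0$ uniformly. By density we may replace $\nabla f$ by $\xi_{h_0}$, which yields
$$\mathbb E[\xi_{h_0}(z)\cdot(x-y)]/r\to\|\xi_{h_0}\|^2.$$
Expanding the square and using (15) proves the first limit.

**Potentials.** Extend $H_s$ to $\mathbb R^d$ by (2), and put $\psi=H_s\circ G_\theta/K$ on $[-1,2]^k$. This is a maximum of functions whose first and second derivatives are uniformly bounded. So ψ is $C$-Lipschitz, and $\tilde\psi=\psi+\frac\Lambda2|\cdot|^2$ is convex for a fixed large Λ. At $\hat z$ the maximum is attained by $y$. Therefore $\hat p+\Lambda\hat z$ is a subgradient of $\tilde\psi$ at $\hat z$, where $\hat p=\partial_zG_\theta(\hat z)^\top(y-x)$.

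We claim that
$$\mathbb E|\nabla_z\psi(z)-\hat p|\le C\delta.\tag{16}$$
Averaged estimates of this kind appear in [5]; we give a direct proof. If $\delta=0$, the claim follows from differentiability almost everywhere. Otherwise, let $z$ be a point of differentiability, and put
$$T(z')=\tilde\psi(z')-\tilde\psi(z)-\nabla_z\tilde\psi(z)\cdot(z'-z).$$
This function is convex and nonnegative, and $p=\hat p+\Lambda\hat z-\nabla_z\tilde\psi(z)$ is a subgradient of it at $\hat z$. Hence $\delta|p|\le\sup_{|z'-z|\le2\delta}T(z')$.

With $t=2\sqrt k\,\delta$, this ball lies in the convex hull of the points $z\pm te_i$. Thus
$$\delta|p|\le\sum_{i=1}^k\big[\tilde\psi(z+te_i)+\tilde\psi(z-te_i)-2\tilde\psi(z)\big].$$
For a Lipschitz function $g$ of one variable,
$$\int_0^1[g(s+t)+g(s-t)-2g(s)]\,ds=\Big(\int_1^{1+t}-\int_0^t\Big)[g(s)-g(s-t)]\,ds\le2\operatorname{Lip}(g)\,t^2.$$
So $\mathbb E|p|\le C\delta$, and (16) follows.

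By (3), $\mathbb E\psi(\hat z)=-\|x-y\|^2/4$. Also $|\psi(z)-\psi(\hat z)|\le C\delta$. Equation (16) and the $L^1$ Poincaré inequality on $Z$ now give $\mathbb E|\psi(\hat z)|\le C(|h|+\delta)$.

Along the sequence, (16) and the first limit give $\nabla_z\psi/r\to-J^\top\xi_{h_0}=-\nabla_z\phi_{h_0}$ in $L^1$. Moreover $\mathbb E\psi(z)/r\to0$. The Poincaré inequality then gives the second limit. ∎

### B. Proof of Lemma 2

Write $Au^\circ=\Pi Bh+(f,\nabla f)$, where $(f,\nabla f)=\Pi(0,m-\xi_h)$. By the definition of ε, the first summand contributes at least $(1-\varepsilon)\|\xi_h\|^2$ to $h\cdot Qu^\circ$. For (6), the second summand vanishes.

For OTR, since Π is an orthogonal projection,
$$\|f\|^2+\lambda\|\nabla f\|^2\le\lambda\langle m-\xi_h,\nabla f\rangle\le2\lambda\|\xi_h\|\,\|\nabla f\|.$$
It follows that $\|\nabla f\|\le2\|\xi_h\|$ and
$$\|f\|^2\le\lambda\big(2\|\xi_h\|\,\|\nabla f\|-\|\nabla f\|^2\big)\le\lambda\|\xi_h\|^2.$$
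Now (8) gives $|\langle\nabla f,\xi_h\rangle|\le(a\sqrt\lambda+2b)\|\xi_h\|^2$. ∎

### C. Proof of Lemma 3

We add a small multiple of the discriminator loss to the generator error. Weighted sums of this kind are common in two-timescale analysis; see, for example, [22]. Here the inner loss need not approach its minimum, and Lemma 2 takes the place of that property.

For OTR, define
$$\mathcal L(u,h)=\|f_u-\phi_h\|^2+(\mathbb Ef_u)^2+\lambda\big\||\nabla f_u|-|\xi_h|\big\|^2.$$
For (6), define $\mathcal L=\|Au-Bh\|_\lambda^2$. In both cases, $\sqrt{\mathcal L}$ is $R$-Lipschitz in $h$ and is at most $\|Au\|_\lambda+R|h|$. We also have $|Qu|\le R\|Au\|_\lambda$. The point $u^\circ$ of Lemma 2 satisfies $\|Au^\circ\|_\lambda\le R|h|$, so $\kappa\le R^2$.

Put
$$V=|h|^2+\omega\mathcal L(u,h),\qquad\omega=\frac\kappa{24R^4}.$$
This function is continuous and homogeneous of degree two. It is positive away from zero because $\mathcal L(u,0)=\|Au\|^2_\lambda$. Since $\tau\ell\le1$, condition (10) implies $\eta\le\omega$ and $\eta R^2\le1$.

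**Discriminator steps.** For OTR, $\mathbb E[|\nabla f_u|\,|\xi_h|]\ge\langle\nabla f_u,m_j\rangle$, with equality at $u=u_j$. Hence, for either regularizer,
$$\mathcal L(u_{j+1},h)\le\mathcal L(u_j,h)-2\alpha|g_j|^2+L\alpha^2|g_j|^2\le\mathcal L(u_j,h)-\alpha|g_j|^2.$$
Let $\bar g^2=k_D^{-1}\sum_j|g_j|^2$ and $Y=2\bar g/\sqrt\ell$. Summing gives
$$\mathcal L(u_{k_D},h)\le\mathcal L(u_0,h)-\tau\ell Y^2/4.$$

Choose $j$ with $|g_j|\le\bar g$, and let $Au^\circ=\Pi(\phi_h,m_j)$. Since $g_j=A^*A(u_j-u^\circ)$, we have $\|A(u_j-u^\circ)\|_\lambda\le\bar g/\sqrt\ell$. Moreover, $|u_i-u_j|\le\tau\bar g\le\bar g/L$ for $0\le i\le k_D$. With $S=R|h|+Y$, we obtain for all these $i$
$$\|A(u_i-u^\circ)\|_\lambda\le Y,\qquad\|Au_i\|_\lambda\le S,\qquad\mathcal L(u_i,h)\le4S^2.$$

**Generator step.** Lemma 2 gives $h\cdot Qu_{k_D}\ge\kappa|h|^2-RY|h|$. Also $|h^+-h|\le\eta RS$. Therefore
$$|h^+|^2\le|h|^2-\tfrac32\eta\kappa|h|^2+\frac{2\eta R^2}\kappa Y^2+\eta^2R^2S^2,$$
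$$\mathcal L(u_{k_D},h^+)\le\mathcal L(u_0,h)-\tfrac14\tau\ell Y^2+5\eta R^2S^2.$$

In $V^+-V$, the terms containing $S^2$ total at most
$$6\omega\eta R^2S^2\le\tfrac12\eta\kappa\big(|h|^2+Y^2/R^2\big).$$
By (10), $\omega\tau\ell/4\ge3\eta R^2/\kappa$. Using $\kappa\le R^2$, we conclude that
$$V^+-V\le-\eta\kappa\Big(|h|^2+\frac{Y^2}{2R^2}\Big).$$
Finally, $V\le|h|^2+4\omega S^2\le\frac43\big(|h|^2+Y^2/(2R^2)\big)$. ∎

### D. Proofs of Theorem 1 and Corollary 1

Write $s=(h,u)$. Near $(\theta^*,w^*)$, the three quantities $|s|$, $\sqrt{V(s)}$ and the distance to $\mathcal M_G\times\mathcal M_D$ are comparable.

**Expansion of the gradients.** The point $x$ is within $C|h|$ of $G_{\bar\theta}(\hat z)\in\operatorname{supp}\mathbb P_*$. At the latter point, $D_{\bar w}$ and $\nabla D_{\bar w}$ vanish. The Hessian of $D_{\bar w}$ between the two points tends to zero as $(\theta,w)\to(\theta^*,w^*)$. Thus, uniformly as $(\theta,w,\delta)\to(\theta^*,w^*,0)$,
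$$D_w(x)=-Kf_u(z)+o(|s|),\qquad\nabla D_w(x)=-K\nabla f_u(z)+o(|s|).\tag{17}$$
Similarly, $\mathbb ED_w(y)=-K\,\mathbb Ef_u+o(|s|)+O(\delta)$. By (3), $\mathbb EH_r(y)=O((|h|+\delta)^2)$.

Let $\hat\sigma$ be the subgradient of $|\cdot|$ at $\nabla D_w(x)$ used by the algorithm. Then
$$\begin{aligned}\nabla_w\mathcal L_D={}&\big(\mathbb ED_w(y)-\mathbb EH_r(y)\big)\,\mathbb E\nabla_wD_w(y)+\mathbb E\big[(D_w(x)-H_s(x))\nabla_wD_w(x)\big]\\&+\lambda\,\mathbb E\big[(\partial_w\nabla D_w(x))^\top(\nabla D_w(x)-K|y-x|\hat\sigma)\big].\end{aligned}\tag{18}$$
For (6), replace $|y-x|\hat\sigma$ by $y-x$. Apply (17), (18) and Lemma 1 to each of the $k_D+1$ steps. This shows that one iteration satisfies
$$|\theta^+-\theta|+|w^+-w|+|s^+|\le C(|s|+\delta),\tag{19}$$
with the same bound at the intermediate steps.

**Contraction.** We claim that there is $\iota>0$ such that $\sqrt{V(s^+)}\le\rho\sqrt{V(s)}$ whenever $(\theta,w)$ is within ι of $(\theta^*,w^*)$ and $\delta<\iota|s|$.

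If not, there is a sequence of violations with $(\theta,w)\to(\theta^*,w^*)$, $r=|s|\to0$ and $\delta/r\to0$. By (19), we can pass to a subsequence along which $h/r$, $h^+/r$ and all $u_j/r$ converge. We denote their limits again by $h$, $h^+$ and $u_j$.

We may also assume that $-\mathbb E[\hat\sigma_j\mid z]$ converges weakly in $L^2(Z)$ to some $\sigma_j$, with $|\sigma_j|\le1$. The identity $\hat\sigma_j\cdot\nabla D_{w_j}(x)=|\nabla D_{w_j}(x)|$ and (17) give $\sigma_j\cdot\nabla f_{u_j}=|\nabla f_{u_j}|$.

Divide (18) by $r$. By Lemma 1 and (17), every factor other than the bounded factor $\hat\sigma_j$ converges strongly. So the $N_D$ component of $\nabla_w\mathcal L_D(w_j)/r$ tends to $-Kg_j$, with $g_j$ as in (7). The $N_G$ component of the generator step, divided by $r$, tends to $-\eta Qu_{k_D}$.

The maps $\theta\mapsto\theta-\bar\theta$ and $w\mapsto w-\bar w$ are $C^1$. Their derivatives at the base point are the orthogonal projections onto $N_G$ and $N_D$. Hence the limits form a step of (7) that starts from a unit vector. By continuity and homogeneity, this step has $V^+\ge\rho^2V$. Since $\rho^2>1-\frac34\eta\kappa$, this contradicts Lemma 3 and proves the claim.

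When $\delta\ge\iota|s|$, (19) gives $\sqrt{V(s^+)}\le C\delta$. In all cases, therefore,
$$\sqrt{V(s^+)}\le\rho\sqrt{V(s)}+C\delta.$$
Iterating proves (11), and (b) follows by induction.

By (11) and (19), the length of the trajectory up to and including its first exit from $U$ is at most $C(d_0+\sum_t\delta_t)$. Under the hypotheses of (a), this is too short to leave $U$. The whole trajectory thus has finite length, and $d_t\to0$. If all $\delta_t$ vanish, the length after time $t$ is $O(\rho^t)$. This proves (a). ∎

**Proof of Corollary 1.** For a linear discriminator, take $w^*=0$, and let $\mathcal M_D$ be the kernel of $w\mapsto(D_w,\nabla D_w)\in\Gamma$. Then Assumption 2 holds. Since $N_G$ is finite-dimensional, $\varepsilon\to0$ along a rich sequence, for each fixed λ. This proves (iii).

In case (i), $\langle\nabla f,\xi_h\rangle=\langle f,\mathcal S_h\rangle$. So (8) holds with $a=\lambda_*^{-1/2}$ and $b=0$.

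In case (ii), we approximate $\xi_h$ on a basis of $N_G$. This gives fields $\xi_h'$, linear in $h$, with $\|\xi_h-\xi_h'\|\le\|\xi_h\|/4$, which are smooth and compactly supported in the interior of $\operatorname{supp}\mathbb P_*$. There $\mathbb P_*$ has a smooth positive density. Integration by parts gives $|\langle\nabla f,\xi'_h\rangle|\le a\|f\|\,\|\xi_h\|$, with $a$ depending only on the generator. Take $b=1/4$ and $\lambda_1=1/(4a^2)$.

For the last assertion, choose $u(h)$, linear in $h$, so that $\nabla f_{u(h)}$ is the $L^2$ projection of $\xi_h$ onto $\{\nabla f_u:u\in N_D\}$. Injectivity of $Q^\top$ gives $\|\nabla f_{u(h)}-\xi_h\|\le\vartheta\|\xi_h\|$ for some $\vartheta<1$. Comparing $\Pi Bh$ with $Au(h)$ yields $\varepsilon^2\le\vartheta^2+C/\lambda$. ∎

### E. Proofs of Lemma 4 and Theorem 2

Replacing $w$ by $w/K$ reduces the algorithm to the case $K=1$, with generator learning rate η. In this section $h=\theta-\theta^*$. Constants depend only on the generator family and Φ, and the letters $B$, ℓ, $L$, κ and $V$ are defined anew. We write $\mathbb E_\theta$ and $\mathbb E_*$ for integrals against $\mathbb P_\theta$ and $\mathbb P_*$.

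By duality, $W_1(\mathbb P_\theta,\mathbb P_*)$ is a norm of $h$. Since $W_1\le W_2$ and $G$ is smooth,
$$|h|/C\le W:=W_2(\mathbb P_\theta,\mathbb P_*)\le C|h|.\tag{20}$$

**Smoothness of the cost.** Let $\mathcal X$ be the finite-dimensional space of functions in $\operatorname{span}\{q_i\Phi_j:i\ge0\}$ that have integral zero. Give it a Euclidean norm. For a small fixed radius, the densities $p_\theta+g$, with $\theta\in\Theta$ and $g$ in the open ball of that radius in $\mathcal X$, are uniformly positive. They form an open convex subset of $q_0+\mathcal X$.

On this set, let $\mathcal C(p)=\frac12W_2^2(p,\mathbb P_*)$. By (1), $\mathcal C$ is convex. If $T_p$ is the Knothe–Rosenblatt map of $p$, then
$$\mathcal C(p)=\min\tfrac12\mathbb E|T_p(z)-y|^2,$$
where the minimum is over couplings of $\mathbb P_z$ and $\mathbb P_*$. The first two derivatives of $T_p$ in $p$ are uniformly bounded, so $\mathcal C$ is also semiconcave. A function that is both convex and semiconcave has a Lipschitz derivative, with constant controlled by its semiconcavity constant [4, Corollary 3.3.8].

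**Proof of Lemma 4.** Let $(H_r,H_s)$ be the potentials of $(\mathbb P_\theta,\mathbb P_*)$. By (1), $-H_s$ is a subgradient of $\mathcal C$ at $p_\theta$. Hence $\mathcal C'(p_\theta)g=-\int H_sg$ for $g\in\mathcal X$. We have $w^\circ=M(\theta)^{-1}\mathfrak m(\theta)$, where
$$M(\theta)=\mathbb E_*\Phi\,\mathbb E_*\Phi^\top+\mathbb E_\theta[\Phi\Phi^\top],\qquad\mathfrak m(\theta)=\mathbb E_*H_r\,\mathbb E_*\Phi+\mathbb E_\theta[H_s\Phi].$$
The eigenvalues of $M(\theta)$ lie in a fixed interval $[\ell,L]\subset(0,\infty)$. With $\gamma_j=(\Phi_j-\mathbb E_\theta\Phi_j)p_\theta\in\mathcal X$, equation (3) gives
$$\mathfrak m_j(\theta)=\tfrac12\mathcal C(p_\theta)\,(\mathbb E_*\Phi_j-\mathbb E_\theta\Phi_j)-\mathcal C'(p_\theta)\gamma_j.\tag{21}$$
This is Lipschitz in θ. It vanishes at $\theta^*$, because $\mathcal C$ attains its minimum, zero, at $p_{\theta^*}$. The same two properties follow for $w^\circ$.

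To prove (13), let $\Pi_\theta$ be the $L^2(\mathbb P_\theta)$ projection onto $F$. Put $D=D_{w^\circ}$, $q=p_{\theta^*}/p_\theta$ and $\varrho=\mathbb E_*D-\mathbb E_*H_r$. The normal equations read
$$D=\Pi_\theta H_s-\varrho\,\Pi_\theta q.$$
Since $1\in F$, integrating against $\mathbb P_\theta$ gives $\mathbb E_\theta D=\mathbb E_\theta H_s-\varrho$. Therefore
$$\mathbb E_*D-\mathbb E_\theta D=\tfrac12W^2+2\varrho.$$
Integrating the normal equations against $\mathbb P_*$ instead gives
$$\varrho\,\big(1+\mathbb E_\theta(\Pi_\theta q)^2\big)=\mathbb E_*(H_s-H_r)-\mathbb E_\theta\big[(q-1)(H_s-\Pi_\theta H_s)\big].$$

The first term on the right is nonnegative by (2). In $L^2(\mathbb P_\theta)$, the norm of $q-1$ is at most $CW$ by (20). The norm of $H_s-\Pi_\theta H_s$ is at most $C\varepsilon_0W$, by Assumption 4 and the identity $\mathbb E_\theta|\nabla H_s|^2=W^2$. These two constants depend only on the generator. So $\varrho\ge-C\varepsilon_0W^2$, and we fix $\varepsilon_0$ with $C\varepsilon_0\le1/8$. ∎

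**Proof of Theorem 2.** Let $\theta^*$ minimize $W_2(\mathbb P_\theta,\mathbb P_r)$, and call the minimum $\delta_*$. For the current batch, put
$$\Delta=\|\nu-\mathbb P_\theta\|_{\rm cvx}+\|\mu-\mathbb P_r\|_{\rm cvx},\qquad\mathcal E=(\Delta+\delta_*|h|+\delta_*^2)^{1/2}.$$
Both quantities are bounded. By (4), the expectation of Δ given the past is at most $Cr_n$.

*Step 1: the batch potentials.* A maximum of functions with uniformly bounded $C^2$ norms becomes convex and Lipschitz after adding a fixed quadratic. Its integral therefore changes by at most $C\Delta$ when ν is replaced by $\mathbb P_\theta$, or μ by $\mathbb P_r$.

This applies to smooth functions, and to $H_s$ and $-H_r$ for any conjugate pair. Let $(\hat H_r,\hat H_s)$ be the centered batch potentials, which are uniformly bounded. The bound also applies to
$$\hat H_s\Phi_j=\hat H_s\,(\Phi_j+\|\Phi_j\|_\infty)-\|\Phi_j\|_\infty\hat H_s,$$
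which is a difference of two such maxima.

By (1), it follows that $|W_2^2(\nu,\mu)-W_2^2(\mathbb P_\theta,\mathbb P_r)|\le C\Delta$, and that the batch potentials are $C\Delta$-optimal for $(\mathbb P_\theta,\mathbb P_r)$. For small $g\in\mathcal X$, we have $W_2(p_\theta+g,\mathbb P_*)\le C(|h|+|g|)$. The triangle inequality then gives
$$\big|\tfrac12W_2^2(p_\theta+g,\mathbb P_r)-\mathcal C(p_\theta+g)\big|\le C\delta_*(|h|+|g|)+\tfrac12\delta_*^2\le C(\mathcal E^2+|g|^2).$$
Use the batch potentials as a feasible pair in (1) for $(p_\theta+g,\mathbb P_r)$. We get
$$\mathcal C(p_\theta+g)\ge\mathcal C(p_\theta)-\int\hat H_sg-C(\mathcal E^2+|g|^2).$$

The left side is at most $\mathcal C(p_\theta)+\mathcal C'(p_\theta)g+C|g|^2$. Apply this to $\pm g$, with $|g|$ a small fixed multiple of $\mathcal E$, or with $|g|\to0$ if $\mathcal E=0$. By linearity,
$$\Big|\int\hat H_sg+\mathcal C'(p_\theta)g\Big|\le C\mathcal E|g|\quad\text{for all }g\in\mathcal X.$$
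Take $g=\gamma_j$, and use (3), (21) and $\frac12W_2^2(\nu,\mu)=\mathcal C(p_\theta)+O(\mathcal E^2)$. We obtain
$$\Big|\int\hat H_r\,d\mu\int\Phi\,d\mu+\int\hat H_s\Phi\,d\nu-\mathfrak m(\theta)\Big|\le C\mathcal E,\qquad W_2(\nu,\mu)\le C(|h|+\mathcal E).\tag{22}$$

*Step 2: the discriminator steps.* The batch version of $M(\theta)$ differs from it by $O(\Delta+\delta_*)$. The gradient of OTR has norm at most $C\lambda(|w|+W_2(\nu,\mu))$. By (22), for $\lambda\le1$,
$$|\nabla_w\mathcal L_D(w)-M(\theta)(w-w^\circ(\theta))|\le C\big[(\lambda+\Delta+\delta_*)|w|+\lambda|h|+\mathcal E\big].\tag{23}$$

Let $e=w-w^\circ(\theta)$ at the start of the iteration. Lemma 4 gives $|w^\circ(\theta)|\le C|h|$. For $\tau\le\min(1,1/L)$, the discrete Grönwall inequality bounds every inner iterate by $C(|h|+|e|+\mathcal E)$. So the right side of (23) is at most $CX$ at every inner step, where
$$X=(\lambda+\Delta+\delta_*)(|h|+|e|)+\mathcal E.$$
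Since $(1-\alpha\ell)^{k_D}\le1-\ell\tau/2$, the last inner iterate satisfies
$$|w^+-w^\circ(\theta)|\le(1-\ell\tau/2)|e|+C\tau X.\tag{24}$$

*Step 3: the generator step.* Let $B_{ij}=\int q_i\Phi_j$ for $i\ge1$, so that $\nabla_\theta\mathbb E_\theta D_w=Bw$. The batch gradient is $Bw+O(\Delta|w|)$, because $\partial_\theta G_\theta\circ G_\theta^{-1}$ is uniformly smooth. By (13) and (20), there is $\kappa>0$ with
$$h\cdot Bw^\circ(\theta)\le-\kappa|h|^2.$$

Projection onto Θ is nonexpansive. Hence $|\theta^+-\theta|\le C\eta(|h|+|e|+X)$, and for small η,
$$\begin{aligned}|h^+|^2&\le(1-2\eta\kappa)|h|^2+C\eta|h|(|e|+X)+C\eta^2(|h|+|e|+X)^2\\&\le(1-\eta\kappa)|h|^2+C\eta(|e|^2+X^2).\end{aligned}\tag{25}$$

For small $\eta/\tau$, (24) and the Lipschitz property of $w^\circ$ give
$$|e^+|\le(1-\ell\tau/4)|e|+C\tau X+C\eta|h|.$$
By convexity of the square,
$$|e^+|^2\le(1-\ell\tau/4)|e|^2+C\tau X^2+C\eta^2|h|^2/\tau.\tag{26}$$

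*Step 4: contraction.* Put $V=|h|^2+C_1(\eta/\tau)|e|^2$. First choose $C_1$ large, and then require $\eta/\tau$ to be small, with $C_1\eta/\tau\le1$. Then (25) and (26) give
$$V^+\le V-\tfrac12\eta\kappa(|h|^2+|e|^2)+C\eta X^2.$$
Since $\Delta^2\le C\Delta$, the expectation of $X^2$ given the past is at most
$$C(\lambda^2+r_n+\delta_*^2)(|h|^2+|e|^2)+C(r_n+\delta_*|h|+\delta_*^2).$$

If $r_n+\delta_*^2$ exceeds a fixed positive constant, (14) is trivial because $W_2^2\le d$. So we may assume that $\lambda^2+r_n+\delta_*^2$ is as small as needed. Applying Young's inequality to $\delta_*|h|$, we obtain
$$\mathbb EV_{t+1}\le(1-\eta\kappa/4)\,\mathbb EV_t+C\eta(r_n+\delta_*^2).$$
Finally, $V_0\le C(1+|w_0|^2)$ and $W_2^2(\mathbb P_{\theta_t},\mathbb P_r)\le CV_t+2\delta_*^2$. This proves (14). For population batches, $\Delta=0$. ∎

### F. Proofs of Propositions 1–3

**Proof of Proposition 1.** For $|\theta|<1$, the map $G_\theta$ is increasing, so $y=z$. Integrating $H_s'(x)=K(y-x)$ and using (3) gives
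$$H_s(G_\theta(z))=K\big(\theta\cos z-\tfrac12\theta^2\sin^2z+\tfrac18\theta^2\big).$$

The function $D_w'(x)/\sin x$ is a polynomial in $\cos x$. Let $\mathcal K$ be the open cone on which $\theta>0$ and this polynomial is positive on $[0,\pi]$. On $\mathcal K$, near the origin, OTR equals $\frac\lambda2\mathbb E(D_w'(x)-K\theta\sin z)^2$. Let Ψ be one iteration of Algorithm 1 with this expression in place of OTR. It is a smooth map that fixes the origin.

Since $\alpha<1/L$, the derivative of Ψ at the origin multiplies each $w_j$ with $j\ne1$ by a number in $(0,1)$. With $\vartheta=(1-\alpha(1+\lambda)/2)^{k_D}\in(0,1)$, it acts on the other two coordinates by
$$w_1^+=\vartheta w_1+(1-\vartheta)K\frac{\lambda-1}{\lambda+1}\,\theta,\qquad\theta^+=\theta+\tfrac\beta2w_1^+.$$
This matrix has positive entries, determinant ϑ, and a diagonal entry greater than one. So it has an eigenvalue greater than one with a positive eigenvector, and its other eigenvalue lies in $(0,1)$.

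By the unstable manifold theorem, Ψ has a local unstable curve tangent to this eigenvector. The eigenvector lies in $\mathcal K$, and so do its images under the linearized discriminator steps. Hence, near the origin, one half of the curve lies in $\mathcal K$ together with all its inner iterates. On this half, the orbits of Ψ are orbits of WGAN-QC. They start arbitrarily close to the origin and leave a fixed neighborhood of it. ∎

**A scalar criterion.** In the other two examples, $D_w=wf$ and $\int f\,d\mathbb P_r=0$. For $w>0$, the updates are
$$w\leftarrow(1-\alpha P(\theta))\,w+\alpha S(\theta),\qquad\theta\leftarrow\theta+\beta wT(\theta),$$
where
$$P=\mathbb E[f(x)^2+\lambda f'(x)^2],\qquad S=\mathbb E\big[H_s(x)f(x)+\lambda K|y-x|\,|f'(x)|\big],\qquad T=\partial_\theta\mathbb Ef(G_\theta(z)).$$

Suppose that $\alpha P<1$, and that $S$ and $T$ are continuous and positive, on an interval $(0,\theta_{\max})$. Start with θ in this interval and $w>0$. While θ remains in the interval, $w$ stays positive, and each iteration increases θ by at least $\alpha\beta S(\theta)T(\theta)$. So θ cannot converge inside the interval, and $\sup_t\theta_t\ge\theta_{\max}$.

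**Proof of Proposition 2.** Use $x$ as the generator parameter. By (3), $H_s=-Kx^2/4$. Thus $P=x^2+\lambda$, $S=Kx(\lambda-x^2/4)$ and $T=1$. The criterion applies on $(0,2\sqrt\lambda)$. ∎

**Proof of Proposition 3.** Put $\varsigma=\epsilon_1\tanh\theta$, with $\epsilon_1<1/3$. Then $G_\theta$ is increasing, so $y=z$, and
$$H_s(G_\theta(z))=K\varsigma\,(\cos z+\tfrac12\cos2z)+O(K\varsigma^2).$$
For $f(x)=\cos x-\cos2x$ and $\theta>0$, we get
$$P\le4+9\lambda,\qquad S\ge\mathbb E[H_s(x)f(x)]=K\big(\tfrac14\varsigma+O(\varsigma^2)\big),\qquad T=\varsigma'(\theta)\big(\tfrac12+O(\varsigma)\big).$$
The implied constants are absolute. For a small fixed $\epsilon_1$, the criterion therefore applies on $(0,\infty)$, whatever λ is. So $\theta_t$ increases to infinity. The limiting generator is increasing and is not the identity, so its law is not uniform. ∎
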